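# A Little Congestion Suffices: Exact Equilibria in Hotelling's Model with Smooth Travel Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hotelling's model of spatial competition can lose all of its pure equilibria when the client density is slightly tilted. Letting clients avoid congested facilities, as proposed by Kohlberg, creates further non-existence results, and this has motivated the study of approximate equilibria. We show that congestion has the opposite effect when travel costs are smooth with positive second derivative. For every positive $C^2$ client density on an interval, the game with $n\ge3$ facilities has a unique exact pure subgame perfect equilibrium once the relative weight of congestion is at least $K/n$, where $K$ does not depend on $n$. Thus any positive weight suffices if there are enough facilities. The order $1/n$ is optimal for every such density that is not uniform. No two facilities are co-located in equilibrium, so the principle of minimum differentiation fails. Strict convexity cannot replace smoothness: for travel costs $|x|^q$ with $q>1$, an equilibrium exists for some positive finite weight if and only if $q\ge2$.

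## 1 Introduction

In the *Hotelling–Downs model* [11], firms choose locations on a line and every client visits the nearest one. For uniformly distributed clients, Eaton and Lipsey [7] showed that pure equilibria exist unless there are exactly three firms. Some firms share a location in these equilibria, in line with the *principle of minimum differentiation*. Existence is fragile, however. Under an arbitrarily small linear tilt of the density, there is no pure equilibrium for any number $n\geq 3$ of firms [9].

Kohlberg [13] added waiting times, so that a client minimizes a weighted sum of distance and facility load. This connects Hotelling's model to selfish load balancing, but pure equilibria remain scarce even for uniform clients [15]. Feldotto, Lenzner, Molitor and Skopalik [8] therefore turned to approximate equilibria, and found good ones in which facilities form co-located pairs.

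Two questions underlie this work. Does competition with congestion have a stable outcome, and do facilities cluster in it? We study both for smooth, strongly convex travel costs. These include the quadratic cost and the costs $\sqrt{x^2+\epsilon^2}-\epsilon$, which are within $\epsilon$ of Kohlberg's cost $|x|$. Without congestion the shape of the travel cost is irrelevant, since clients simply visit the nearest facility. With congestion it turns out to be decisive.

### 1.1 Related Work

The closest papers assume linear travel costs and uniform clients. Kohlberg [13] ruled out equilibria with pairwise different locations. Peters, Schröder and Vermeulen [15] found equilibria for four and six facilities when waiting has a large weight, excluded small odd numbers of facilities, and conjectured existence for all even numbers at large weights. Feldotto et al. [8] obtained approximation factors of about $1.08$, analytically for $4\le n\le10$ and by conjecture and simulation beyond.

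Without congestion, Fournier and Scarsini [10] proved that exact equilibria exist for many facilities and uniform clients on networks. For positive Lipschitz densities, Fournier [9] obtained $(1+\epsilon)$-approximate equilibria with many facilities. Bhaskar and Pyne [3] bound approximate equilibria on the line. Anshelevich, Lin and Prisament [1] obtain exact equilibria when clients are attracted to clusters of facilities.

The idea of repairing non-existence with quadratic travel costs is due to d'Aspremont, Gabszewicz and Thisse [5], who used it for two firms that also set prices. De Palma et al. [4] instead smooth demand through random tastes. Our firms set no prices, and our clients choose deterministically. We use the potential of Beckmann et al. [2] and standard facts about electrical networks [6]. That linearized assignment problems are governed by Laplacians is familiar from optimal transport [12] and selfish routing [14].

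### 1.2 Our Contribution

Let $\gamma>0$ be the weight of waiting relative to travel. Throughout, $n\ge3$, the client density is positive and $C^2$, and the waiting time is $C^2$ with positive derivative. A travel cost is *smooth* if it is $C^3$ with positive second derivative.

Our main result is that for smooth travel costs a unique exact equilibrium exists whenever $\gamma n\ge K$, where $K$ depends only on the density and the two cost functions (Theorem 4). Conversely, if the density is not uniform, there is no equilibrium when $n$ is large and $\gamma n$ is below a positive constant (Theorem 5).

The main difficulty is to exclude moves across many competitors. We express the effect of a move exactly through an electrical network. Up to controlled errors, the first-order conditions of the other facilities cancel the advantage of any distant location. What remains is a loss proportional to the effective resistance between the old and the new location.

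We also solve the uniform quadratic game with three facilities (Theorem 1), and identify $2$ as the critical exponent among strictly convex power costs (Theorems 2 and 3). Linear travel costs are not covered by our results.

Overall, for smooth travel costs and $\gamma n\ge K$, the game has an equilibrium which

1. is exact and unique,
2. places all facilities at different locations, and
3. for convex waiting times, has a social cost whose ratio to the optimum tends to $1$ as $\gamma n\to\infty$.

## 2 Model and Preliminaries

There are $n\ge3$ *facilities*, and facility $j$ chooses a location $s_j\in[0,1]$. *Clients* are distributed on $[0,1]$ with a positive $C^2$ probability density $f$, distribution function $F$ and quantile function $Q=F^{-1}$. The utility of facility $j$ is its *load* $\ell_j$, the mass of its clients. A client at $z$ who uses $j$ pays
$$(1-\alpha)\,c(z-s_j)+\alpha\,w(\ell_j),\qquad 0<\alpha<1.$$
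The waiting time $w\in C^2[0,1]$ satisfies $w(0)=0$ and $w'>0$. The travel cost $c\in C^1[-1,1]$ is even and strictly convex, with $c(0)=0$. It is *smooth* if $c\in C^3$ and $c''>0$. We divide all costs by $1-\alpha$ and write
$$\gamma=\frac{\alpha}{1-\alpha},\qquad p_j=\gamma w(\ell_j),\qquad h=\frac1n.$$

**Client Behavior in the Subgame.** Number the facilities so that $s_1\le\dots\le s_n$. As in [2, 8], client equilibria are the minimizers of the total travel cost plus $\gamma\sum_j\int_0^{\ell_j}w$. This potential is convex in the assignment and strictly convex in the loads. Hence the equilibrium loads exist, are unique, and are continuous in the locations. They are positive, since clients near an empty facility would switch to it.

For $s<s'$, the function $c(z-s)-c(z-s')$ is strictly increasing in $z$. We may therefore assume that facility $j$ serves the interval $[\beta_{j-1},\beta_j]$, where $\beta_j=Q(x_j)$ and $x_j=\ell_1+\dots+\ell_j$. Put $s_0=0$, $s_{n+1}=1$ and
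$$a_j=s_j-\beta_{j-1},\qquad b_j=\beta_j-s_j,\qquad h_j=a_j+b_j,\qquad g_j=s_{j+1}-s_j.$$
By the same monotonicity, positive loads with sum $1$ are the equilibrium loads if and only if
$$c(b_j)-c(a_{j+1})=p_{j+1}-p_j\qquad(1\le j<n).\tag{1}$$

**Pure Subgame Perfect Equilibrium.** A placement is a *pure subgame perfect equilibrium* (SPE) if no facility can increase its equilibrium load by moving. Uniqueness always refers to the placement, up to renaming the facilities.

**The Electrical Network.** Write $A\parallel B=(1/A+1/B)^{-1}$ and
$$u_j=\frac{c'(a_j)}{f(\beta_{j-1})},\qquad v_j=\frac{c'(b_j)}{f(\beta_j)},\qquad \gamma_j=\gamma w'(\ell_j).$$
Starting from $L_0=R_{n+1}=\infty$, define
$$A_j=u_j+L_{j-1},\quad L_j=v_j+\gamma_j\parallel A_j,\qquad B_j=v_j+R_{j+1},\quad R_j=u_j+\gamma_j\parallel B_j.$$
Since $v_j+u_{j+1}\ge0$, all $A_j$ and $B_j$ are positive.

For smooth $c$, view $[0,1]$ as a wire with resistance density $\varrho(z)=c''(z-\beta_j)/f(\beta_j)$ on $(s_j,s_{j+1})$. Connect each $s_j$ to ground by a resistor $\gamma_j$. Then $A_j$ and $B_j$ are the resistances to ground looking left and right from $s_j$.

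Let $G(y,z)$ be the voltage at $y$ when a unit current enters at $z$, and put $G(z)=G(z,z)$. The effective resistance between $y$ and $z$ is $G(y)+G(z)-2G(y,z)$. Effective resistances are monotone and homogeneous in the individual resistances [6].

## 3 Analytical Results

We begin with the effect of an infinitesimal move.

**Lemma 1.** *The loads are $C^1$ on the set of sorted placements. With dots denoting derivatives in $s_i$,*
$$\Big(\frac1{\gamma_i}+\frac1{A_i}+\frac1{B_i}\Big)\dot p_i=D_i:=\frac{c'(b_i)}{B_i}-\frac{c'(a_i)}{A_i},\qquad |\dot x_j|\le\frac{2\max\{|c'(a_i)|,|c'(b_i)|\}}{\min\{A_i,B_i\}}.$$

*Proof.* The Jacobian of (1) in $x_1,\dots,x_{n-1}$ is symmetric and tridiagonal, with diagonal entries $v_j+u_{j+1}+\gamma_j+\gamma_{j+1}$ and off-diagonal entries $-\gamma_{j+1}$. It is positive definite, so the implicit function theorem applies.

Differentiate (1) and eliminate from the left. For $1<j<i$ this gives $\dot p_j=A_j\dot x_{j-1}$ and $\dot x_j=(1+A_j/\gamma_j)\dot x_{j-1}$. Elimination from the right is symmetric. At facility $i$ we obtain
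$$\dot x_{i-1}=\frac{\dot p_i+c'(a_i)}{A_i},\qquad \dot x_i=\frac{c'(b_i)-\dot p_i}{B_i}.\tag{2}$$
Both claims follow using $\dot p_i=\gamma_i(\dot x_i-\dot x_{i-1})$. ∎

Call a placement *stationary* if all $D_j$ vanish, and *balanced* if all loads lie in $[h/2,2h]$. In a stationary placement $b_1=a_n=0$, and all other $a_j,b_j$ are positive. In particular, the locations are pairwise different.

**Lemma 2.** *Every SPE is stationary and balanced. In a stationary placement, facilities $1$ and $n$ strictly lose by every move that preserves the order.*

*Proof.* Let $j,\dots,k$ be all the facilities at one location $s$ of an SPE. Moving $j$ left and $k$ right shows $D_j\ge0\ge D_k$. If $s\in\{0,1\}$, the inequality for the unavailable move holds by definition. These inequalities imply $\beta_{k-1}\le s\le\beta_j$.

If $j<k$, then $k=j+1$ and $b_j=a_k=0$. Now $D_j\ge0$ forces $A_j=\infty$, that is, $j=1$. Likewise $k=n$, contradicting $n\ge3$. Hence $j=k$ and $D_j=0$.

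Next, let facility $i$ move to $s_k$, so that $i$ and $k$ get a common load $\ell'$. Suppose $2\ell'<\ell_k$. Let $U\ni k$ consist of the facilities other than $i$ whose load has decreased. Every former client of $U$ now uses $U\cup\{i\}$. But the new total load of $U\cup\{i\}$ is smaller than the old total load of $U$, a contradiction. So an SPE satisfies $\ell_i\ge\ell_k/2$ for all $i,k$ and is balanced.

Finally, $D_1$ has the sign of $b_1$. Whenever $b_1=0$, equation (2) gives $\dot b_1=-1$. Hence $b_1$ has at most one zero as $s_1$ varies, and changes from positive to negative there. Facility $n$ is symmetric. ∎

Put $\theta_j=(b_j-a_j)/h_j$ and $\varepsilon=1/\gamma$. A stationary placement has $\theta_1=-1$ and $\theta_n=1$. It is determined by its loads and by $\theta_2,\dots,\theta_{n-1}\in(-1,1)$. In these unknowns, with $\sum_j\ell_j=1$, stationary placements are exactly the solutions of
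$$w(\ell_{j+1})-w(\ell_j)=\varepsilon\big(c(b_j)-c(a_{j+1})\big)\quad(j<n),\qquad \frac{c'(b_j)}{c'(a_j)}=\frac{B_j}{A_j}\quad(1<j<n).\tag{3}$$

To treat arbitrary moves, let $X(z)=\sum_{j:s_j<z}\ell_j$. Define $\psi$ by $\psi(s_1)=p_1$ and $\psi'(z)=c'(Q(X(z))-z)$. By (1), $\psi(s_j)=p_j$ for all $j$.

**Lemma 3.** *Let $c$ be smooth and let facility $i$ move to $t$. Mark the new quantities with tildes. There is a network with wire density $\tilde\varrho(z)=c''(Q(\xi)-z)/f(Q(\xi))$, where $\xi=\xi(z)$ lies between $X(z)$ and $\tilde X(z)$, and with ground resistors $\gamma w'(\xi_j)$ at $s_j$ for $j\ne i$, where $\xi_j$ lies between $\ell_j$ and $\tilde\ell_j$, such that $\tilde\ell_i-\ell_i$ has the sign of*
$$\psi(t)-\psi(s_i)-\ell_i\big(\tilde G(t)-\tilde G(t,s_i)\big).\tag{4}$$
*Here $\tilde G$ refers to this network. If $\tilde\ell_i=\ell_i$, then $|\tilde X-X|\le\ell_i$ and $|\tilde\ell_j-\ell_j|\le\ell_i$ for all $j$.*

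*Proof.* Let $\phi=\tilde\psi-\psi$. The mean value theorem gives $-\phi'=\tilde\varrho\,(X-\tilde X)$, and $\phi(s_j)=\gamma w'(\xi_j)(\tilde\ell_j-\ell_j)$ for $j\neq i$. These are Ohm's and Kirchhoff's laws for the voltage $\phi$ and the rightward current $X-\tilde X$, when $\ell_i$ enters at $s_i$ and $\tilde\ell_i$ leaves at $t$. Therefore
$$\gamma w(\tilde\ell_i)=\tilde\psi(t)=\psi(t)+\ell_i\tilde G(t,s_i)-\tilde\ell_i\tilde G(t).$$
So (4) equals $\gamma(w(\tilde\ell_i)-w(\ell_i))+(\tilde\ell_i-\ell_i)\tilde G(t)$, which has the required sign. If $\tilde\ell_i=\ell_i$, the current is an acyclic flow of value $\ell_i$ from $s_i$ to $t$, so no edge carries more than $\ell_i$. ∎

### 3.1 Three Facilities

**Theorem 1.** *Let $n=3$, $f=1$, $c(x)=x^2$ and $w(\ell)=\ell$. An SPE exists if and only if $\alpha\ge1/(1+6y_*+2y_*^2)\approx0.2825$, where $y_*$ is the real root of $2y^3+y^2+2y=1$.*

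*Proof.* Stationarity gives $a_2/(2a_2+\gamma)=b_2/(2b_2+\gamma)$, so $a_2=b_2=:a$. By (1), $\ell_2=2a$ and $\ell_1=\ell_3=2a+a^2/\gamma$. With $y=a/\gamma$, the loads sum to $1$ exactly when $1/\gamma=6y+2y^2$.

The network of Lemma 3 has density $2$ and ground resistors $\gamma$. Facility $1$ never gains by moving right. Indeed, $\psi\le\psi(s_1)$ on $[s_1,s_3]$, and beyond $s_3$ the function $\psi$ has slope at most $2\ell_1$, while the voltage difference in (4) is nonnegative and has slope $2$ there. Moves to the left are covered by Lemma 2.

For facility $2$, expression (4) equals
$$-x^2\,\frac{1-2y}{1+2y}\ \text{ at }t=s_2+x\le s_3,\qquad -a^2\,\frac{1-2y}{1+2y}+2ayx-x^2\ \text{ at }t=s_3+x.$$
The latter is maximized at the feasible value $x=ay$. So the placement is an SPE exactly when $y^2(1+2y)\le1-2y$. ∎

### 3.2 A Fixed Number of Facilities

**Theorem 2.** *Let $c$ be smooth, or let $c(x)=|x|^q$ with $q\ge2$. For each $n\ge3$ and all sufficiently large $\gamma$, there is exactly one balanced stationary placement, and it is the unique SPE.*

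*Proof.* We have $\varepsilon A_{j+1}=\varepsilon(v_j+u_{j+1})+w'(\ell_j)\parallel\varepsilon A_j$, and similarly for $B_j$. Thus (3) extends to a $C^1$ system at $\varepsilon=0$. There it gives $\ell_j=h$, $\varepsilon A_j=w'(h)/(j-1)$ and $\varepsilon B_j=w'(h)/(n-j)$. Hence $s_j$ is the unique zero $z_j$ of the strictly decreasing function
$$\varphi_j(z)=(n-j)\,c'\big(Q(jh)-z\big)-(j-1)\,c'\big(z-Q((j-1)h)\big).$$
Note that $z_1<\dots<z_n$. The Jacobian of (3) at this solution is block triangular and nonsingular, since $w'>0$ and $c''>0$ away from zero. By compactness and the implicit function theorem, there is exactly one balanced solution for small $\varepsilon$, and $s_j\to z_j$.

The same scaling in (1) and Lemma 1 shows that $\partial p_j/\partial s_j\to\varphi_j(s_j)/n$ in $C^1$, uniformly over sorted placements. For $1<i<n$ we have $\varphi_i'(z_i)<0$, so all order-preserving moves of $i$ strictly lose when $\varepsilon$ is small. Lemma 2 covers $i\in\{1,n\}$.

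If $i$ moves past $s_{i+1}$, it has rank $k>i$ while it lies in $(s_k,s_{k+1})$, where $\varphi_k\le o(1)$. Its value of $p$ therefore changes by at most $\frac1n\int_{z_i}^{z_{i+1}}\varphi_i+o(1)<0$. Moves to the left are symmetric. Lemma 2 gives uniqueness of the SPE. ∎

**Theorem 3.** *If $c(x)=|x|^q$ with $1<q<2$, there is no SPE for any $n\ge3$ and $\gamma>0$.*

*Proof.* Take a stationary placement and move facility $2$ by $\pm x$. For any quantity $y$, write $\Delta y=y(x)+y(-x)-2y(0)$. All borders move by $O(|x|)$. Every term in (1) is locally $C^2$ in the locations and borders, except $c(b_1)$ and $c(a_n)$, because $b_1=a_n=0$.

Taking second differences in (1) and eliminating as in Lemma 1 gives
$$\Delta p_2=A_2\Delta x_1+\Delta c(b_1)+O(x^2),\qquad \Delta p_2=-B_2\Delta x_2+\kappa\,\Delta c(a_n)+O(x^2)$$
for some $\kappa>0$. Also $\Delta p_2=\gamma_2(\Delta x_2-\Delta x_1)+O(x^2)$ and $\Delta c(a_n)\ge0$. Thus
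$$\Big(\frac1{\gamma_2}+\frac1{A_2}+\frac1{B_2}\Big)\Delta p_2\ge\frac{\Delta c(b_1)}{A_2}-O(x^2).$$
By (2), $\dot x_1=c'(a_2)/A_2>0$, so $\Delta c(b_1)$ is at least a positive multiple of $|x|^q$. For small $x\ne0$ we get $\Delta p_2>0$, and one of the two moves is profitable. ∎

### 3.3 Many Facilities

**Theorem 4.** *Let $c$ be smooth. There is a constant $K=K(f,c,w)$ such that for all $n\ge3$ and $\gamma\ge K/n$ the game has exactly one SPE. Its locations are pairwise different, and*
$$\ell_j=\frac1n\Big(1+O\Big(\frac{\log(\gamma n)}{\sqrt{\gamma n}}\Big)\Big).$$
*Moreover, $s_{j+1}-s_j=(1+o(1))/(nf(s_j))$ uniformly in $1\le j<n$ as $\min\{n,\gamma n\}\to\infty$.*

From now on $c$ is smooth. Rescaling $c$ and $w$ changes $\gamma$ by a constant factor, so we assume $c''(0)=2$ and $w'(0)=1$. Put
$$\lambda=\sqrt{\gamma n},\qquad N=\min\{n,\lambda\},\qquad\text{so that }\gamma=\lambda^2h.$$
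Theorem 2 handles any bounded range of $n$, where (1) gives $\ell_j=h+O(1/\gamma)$. We may therefore assume in this subsection that $N$ exceeds a large constant. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $f,c,w$, and $o(\cdot)$ refers to $N\to\infty$. For a sequence we write $\operatorname{Var}(y)=\sum_j|y_{j+1}-y_j|$.

Consider a balanced stationary placement and put $r_j=2h_j/f(\beta_j)$. Then $h_j=\ell_j/f(\beta_j)+O(h^2)\asymp h$, and
$$u_j=\tfrac12r_j(1-\theta_j)+O(h^2),\qquad v_j=\tfrac12r_j(1+\theta_j)+O(h^2),\qquad\gamma_j=\gamma(1+O(h)).\tag{5}$$
We also have
$$\lambda h\lesssim L_j\lesssim\frac{\gamma}{\min\{j,\lambda\}},\qquad G(z)\lesssim\frac\gamma N,\tag{6}$$
and symmetric bounds for $R_j$. The lower bound follows by induction from $L_j\ge\gamma_j\parallel(u_j+v_j+L_{j-1})$. Indeed, $\Gamma\parallel(r+L)\ge L$ whenever $L(r+L)\le\Gamma r$, which holds if $L$ is a small multiple of $\lambda h$. For the upper bounds, keep only the $k\le\lambda$ nearest ground resistors. This gives resistance $O(kh+\gamma/k)=O(\gamma/k)$.

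With $\mu_j=u_j/A_j$ and $\nu_j=v_j/B_j$, stationarity and (6) give
$$\mu_j=\nu_j(1+O(h))=O(1/\lambda).\tag{7}$$

**Lemma 4.** *Every balanced stationary placement satisfies*
$$\Theta:=\sum_j|\theta_j|\lesssim\lambda\log\lambda,\qquad V:=\operatorname{Var}(\ell)/h\lesssim\frac{\log\lambda}{\lambda}.$$

*Proof.* Since $2(b_j-a_{j+1})=h_j-h_{j+1}+h_j\theta_j+h_{j+1}\theta_{j+1}$, we have
$$\sum_j|b_j-a_{j+1}|\lesssim h(1+V+\Theta).\tag{8}$$
By (1), $|\ell_{j+1}-\ell_j|\lesssim|b_j-a_{j+1}|/\lambda^2$. Hence $V\lesssim(1+\Theta)/\lambda^2$.

Let $T(L;u,v,\Gamma)=v+\Gamma\parallel(u+L)$, so that $L_j=T(L_{j-1};u_j,v_j,\gamma_j)$. Put $\tau=\Gamma/(\Gamma+u+L)$ and $\pi=\partial\log T/\partial\log L$. Then
$$T=v+(1-\tau)\Gamma,\qquad \partial_uT=\tau^2,\qquad 1-\pi=\frac{v+\tau^2u+(1-\tau)^2\Gamma}{T}.\tag{9}$$
Suppose $u,v\ge0$, $u+v\asymp h$ and $\Gamma\asymp\gamma$. The last numerator is then $\asymp h+(1-\tau)^2\gamma\gtrsim h+(1-\tau)\gamma/\lambda$. Consequently $\pi\le1-\kappa/\lambda$ for all $L>0$ and some constant $\kappa>0$.

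The map $T(\,\cdot\,;r_j/2,r_j/2,\gamma)$ has the fixed point $Z_j=\sqrt{\gamma r_j+r_j^2/4}\asymp\lambda h$, and $\operatorname{Var}(\log Z)\lesssim1+V$. Shifting resistance from $u$ to $v$ changes $\log T$ at rate $(1-\tau^2)/T\le2/\Gamma$. So (5) gives
$$\log L_j=\log T(L_{j-1};r_j/2,r_j/2,\gamma)+O(h+|\theta_j|/\lambda^2).$$
For $y_j=\log(L_j/Z_j)$ it follows that
$$|y_j|\le(1-\kappa/\lambda)|y_{j-1}|+|\log(Z_j/Z_{j-1})|+O(h+|\theta_j|/\lambda^2).$$
As $|y_1|\lesssim\log\lambda$, summing yields
$$\sum_j|y_j|\lesssim\lambda\big(\log\lambda+V+\Theta/\lambda^2\big)\lesssim\lambda\log\lambda+\Theta/\lambda.\tag{10}$$
The same bound holds for $y'_j=\log(R_j/Z_j)$.

For $1<j<n$, equations (3) and (7) give $b_j/a_j=(1+O(h))R_{j+1}/L_{j-1}$. Thus
$$|\theta_j|\lesssim|y_{j-1}|+|y'_{j+1}|+|\log(Z_{j+1}/Z_{j-1})|+h.$$
Summing gives $\Theta\lesssim\lambda\log\lambda+\Theta/\lambda$, and both claims follow. ∎

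In particular, $\ell_j=h(1+O(\log\lambda/\lambda))$ for all $j$.

**Lemma 5.** *There is exactly one balanced stationary placement.*

*Proof.* We show that the Jacobian of (3) is nonsingular at every balanced solution. This suffices, for the following reason. As the weight ranges over an interval $[\gamma,\gamma']$, the balanced solutions form a compact set. Their loads stay away from $h/2$ and $2h$ by Lemma 4, and $\theta_2,\dots,\theta_{n-1}$ stay away from $\pm1$ by (3). The implicit function theorem then shows that their number is constant. For large $\gamma'$ this number is one, by Theorem 2.

Let dots denote derivatives along a kernel vector. Put $M=\operatorname{Var}(\dot\ell)/h$ and $M'=\sum_j|\dot\theta_j|$. Since $\sum_j\dot\ell_j=0$, we have $|\dot\ell_j|\le hM$ and $|\dot x_j|\le M$. Since $Q\in C^3$,
$$\dot h_j=Q'(x_j)\dot\ell_j+Q''(x_j)\ell_j\dot x_j+O(h^2M).$$
Let $\omega_j=\dot r_j/r_j$ and $\zeta_j=\dot Z_j/Z_j=\chi_j\omega_j$, where $\chi_j=(2\gamma+r_j)/(4\gamma+r_j)$. As $V\lesssim1$, each of the sequences $\dot h_j/h$, $\omega_j$ and $\zeta_j$ has entries and variation $O(M)$.

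*Step 1: the loads.* Differentiating (1) gives
$$\gamma_{j+1}\dot\ell_{j+1}-\gamma_j\dot\ell_j=\big(c'(b_j)-c'(a_{j+1})\big)\dot b_j+c'(a_{j+1})\big(\dot b_j-\dot a_{j+1}\big).$$
The absolute values of the left sides sum to $\gtrsim\gamma hM$. By (8), the identity preceding it and Lemma 4, those of the right sides sum to $O(h^2(M\lambda\log\lambda+M'))$. Therefore
$$M\lesssim M'/\lambda^2.\tag{11}$$

*Step 2: the resistances.* We have $\dot\gamma_j/\gamma_j=O(hM)$. Up to errors $O(h^2(M+|\dot\theta_j|))$,
$$\dot u_j=u_j\omega_j-\tfrac12r_j\dot\theta_j,\qquad \dot v_j=v_j\omega_j+\tfrac12r_j\dot\theta_j.$$
Put $e_j=\dot L_j/L_j-\zeta_j$, so that $e_1=O(M)$. For $j\ge2$, let $\tau_j,\pi_j$ be the values of $\tau,\pi$ at $(L_{j-1};u_j,v_j,\gamma_j)$. Differentiating the recursion for $L_j$ gives
$$e_j=\pi_je_{j-1}+\pi_j(\zeta_{j-1}-\zeta_j)+U_j\omega_j+O\big(hM+(\lambda^{-2}+h/\lambda)|\dot\theta_j|\big),$$
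where $U_j=(v_j+\tau_j^2u_j)/L_j-(1-\pi_j)\chi_j$.

We claim that $\sum_j|U_j|\lesssim\log\lambda$. Regard $U_j$ as a function of $(L,u,v,\Gamma)$, with $\chi_j$ fixed. It vanishes at $(Z_j,r_j/2,r_j/2,\gamma)$, as one sees by differentiating the fixed-point identity in $r_j$. Where $L\asymp\lambda h$, we have $1-\tau\asymp1/\lambda$ and $T\asymp\lambda h$. By (9), its partial derivatives in $\log L$, $\log\Gamma$, $u/h$ and $v/h$ are then $O(1/\lambda)$. So
$$|U_j|\lesssim\frac{|\log(L_{j-1}/Z_j)|+|\theta_j|+h}{\lambda}\qquad\text{if }|\log(L_{j-1}/Z_j)|\le1.$$
By (10), these terms sum to $O(\log\lambda)$, and only $O(\lambda\log\lambda)$ other indices exist. For those we use $|U_j|\le1-\pi_j\lesssim1/\min\{j,\lambda\}$, which follows from (6) and (9). This proves the claim.

Summing the recursion with $\pi_j\le1-\kappa/\lambda$ and using (11), we obtain
$$\sum_j|e_j|\lesssim\Big(\frac{\log\lambda}{\lambda}+h\Big)M'.$$
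The same holds for $e'_j=\dot R_j/R_j-\zeta_j$.

*Step 3: stationarity.* For $1<j<n$, the derivative of $\log(c'(b_j)/c'(a_j))$ is $\dot\theta_j$ times a coefficient $\gtrsim1$, plus $O(hM)$. It equals $\dot B_j/B_j-\dot A_j/A_j$, where
$$\dot A_j/A_j=\mu_j\omega_j+(1-\mu_j)(e_{j-1}+\zeta_{j-1})+O(hM+|\dot\theta_j|/\lambda),$$
and symmetrically for $B_j$. By (7),
$$|\dot\theta_j|\lesssim|e_{j-1}|+|e'_{j+1}|+|\zeta_{j+1}-\zeta_{j-1}|+hM.$$
Summing gives $M'\le o(1)M'$. Hence $M'=M=0$. ∎

It remains to show that this placement is an SPE. By symmetry, we only consider moves to the right.

**Lemma 6.** *The load of facility $i$ strictly decreases as it moves from $s_i$ to $s_{i+1}$.*

*Proof.* By Lemma 2, assume $1<i<n$. In every sorted placement, $v_j+u_{j+1}\asymp g_j$ and $\gamma_j\asymp\gamma$. So $\gamma_{i-1}\parallel A_{i-1}$ and $\gamma_{i+1}\parallel B_{i+1}$ stay within constant factors of their initial values. Hence $A_i,B_i\gtrsim\lambda h$ throughout the move.

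As long as $|a_i|+|b_i|=O(h)$, Lemma 1 shows that all borders move at speed $O(1/\lambda)$. The move has length $O(h)$, so this condition persists. In particular, $\dot a_i\ge1/2$ and $\dot b_i\le-1/2$.

The two gap resistances next to $i$ change at absolute rate $O(1)$. All other resistances change at relative rate $O(1/\lambda)$. Thus $\log(B_i/A_i)$ changes at rate $O(1/(\lambda h))$. While $b_i>0$, the quantity $\log(c'(b_i)/c'(a_i))$ decreases at rate $\gtrsim1/h$. So $D_i$ becomes negative immediately and stays negative. Once $b_i\le0$, it is negative by definition. ∎

**Lemma 7.** *Facility $i$ strictly loses by moving to any $t>s_{i+1}$.*

*Proof.* Otherwise, by Lemma 6 and continuity, some $t>s_{i+1}$ gives $\tilde\ell_i=\ell_i$. The network of Lemma 3 is then obtained from the original one by deleting the ground resistor at $s_i$ and changing all other resistances by factors $1+O(h)$. Let $W$ be its effective resistance between $s_i$ and $t$, and put $H(z)=\psi(z)-\frac12\ell_i\tilde G(z)$. The vanishing of (4) says that
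$$H(t)-H(s_i)=\tfrac12\ell_iW.\tag{12}$$
We show that the right side is larger.

Let $d=\min\{t-s_i,\lambda h\}$. Consider a test voltage that equals $1$ at $s_i$. It falls to $0$ on $[s_i,s_i+d]$, linearly in resistance, and it falls with slope $1/(\lambda h)$ to the left of $s_i$. It is zero elsewhere and at ground. Only $O(\lambda)$ ground resistors meet its support, so Dirichlet's principle gives
$$\frac1W\le\Big(\int_{s_i}^{s_i+d}\tilde\varrho\Big)^{-1}+O\Big(\frac1{\lambda h}\Big).\tag{13}$$
In particular, $W\gtrsim d$.

*Case 1: $t-s_i\le\lambda h$.* Away from the facilities,
$$G'(z)=\varrho(z)\,\sigma(z),\qquad \sigma=\frac{I_--I_+}{I_-+I_+},$$
where $I_-$ and $I_+$ are the conductances to ground looking left and right from $z$. For $z\in[\beta_{j-1},\beta_j]$, they differ from $1/A_j$ and $1/B_j$ by factors $1+O(1/N)$ and additive terms $O(1/\gamma)$. This also holds in the modified network, since deleting a ground resistor changes a conductance by $O(1/\gamma)$.

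By (6), $I_-+I_+\gtrsim N/\gamma$. Stationarity therefore gives $\sigma(z)=\theta_j+O(1/N)$ in both networks. Comparing the two sides of $\beta_j$ gives $\theta_{j+1}-\theta_j=O(1/N)$, and hence
$$g_j=b_j+a_{j+1}=(1+o(1))h_j.\tag{14}$$
This estimate does not depend on the move. Also $g_n=h_n$.

On $(s_j,s_{j+1})$, Lemma 4 and (14) now yield
$$H'(z)=2(\beta_j-z)-h_j\theta_j+o(h)=g_j-2(z-s_j)+o(h).$$
The main term integrates to zero over a full gap, and to at most $g_j^2/4$ over an initial part. If $t\in[s_k,s_{k+1}]$, then
$$H(t)-H(s_i)\le g_k^2/4+o(hd).$$
As $\ell_iW\gtrsim hd$, this contradicts (12) when $d\ge Ch$ for a large constant $C$. When $d<Ch$, the upper bound is $(\frac14+o(1))h_i^2$. But (13) and $d\ge g_i$ then give $\frac12\ell_iW\ge(1-o(1))h_i^2$, again a contradiction.

*Case 2: $t-s_i>\lambda h$.* Now $N=\lambda$ and $\ell_iW\gtrsim\lambda h^2$. By (6) and the comparison of conductances above, $\tilde G(z)=G(z)+O(h)$. The series and parallel laws give
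$$G(\beta_j)=G(s_j)(1-\nu_j)^2+v_j(1-\nu_j),\qquad G(\beta_{j-1})=G(s_j)(1-\mu_j)^2+u_j(1-\mu_j).$$
Since $G(s_j)\nu_j\le v_j=O(h)$, equations (5) and (7) imply
$$G(\beta_j)-G(\beta_{j-1})=r_j\theta_j(1+O(1/\lambda))+O(h^2).$$
On the other hand,
$$\psi(\beta_j)-\psi(\beta_{j-1})=c(b_j)-c(a_j)=h_j^2\theta_j+O(h^3).$$
Lemma 4 gives $\frac12\ell_ir_j=h_j^2(1+O(\log\lambda/\lambda))$, so the leading terms cancel. The increment of $\psi-\frac12\ell_iG$ over the $j$-th client interval is $O(h^3+h^2|\theta_j|\log\lambda/\lambda)$. Partial intervals contribute $O(h^2)$. Summing with Lemma 4 gives $H(t)-H(s_i)=O(h^2\log^2\lambda)$, which contradicts (12). ∎

*Proof of Theorem 4.* Lemmas 5–7 give existence. Lemmas 2 and 5 give uniqueness and distinct locations. The loads and distances follow from Lemma 4 and (14). ∎

### 3.4 Weak Congestion

The order $1/n$ in Theorem 4 cannot be improved for any non-uniform density.

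**Theorem 5.** *Let $c$ be smooth and $f$ non-constant. There are $\kappa>0$ and $n_0$ such that no SPE exists for $n\ge n_0$ and $0<\gamma\le\kappa/n$.*

*Proof.* Suppose there is a sequence of SPE with $n\to\infty$ and $\eta:=\gamma n\to0$. Asymptotic notation now refers to this sequence. After reflecting if necessary, $f'>0$ on a compact interval $I\subset(0,1)$ of positive length. All placements are balanced and stationary, and (1) gives
$$b_j-a_{j+1}=(1+O(h))\,\frac{\gamma(\ell_{j+1}-\ell_j)}{g_j}.\tag{15}$$
Write $f_j=f(\beta_j)$, $\hat A_j=\gamma_j\parallel A_j$ and $\hat B_j=\gamma_j\parallel B_j$. For $1<j<n$, put $Y_j=A_j/c'(a_j)=B_j/c'(b_j)$. Then
$$f_jY_j-1=\frac{c'(a_{j+1})+f_j\hat B_{j+1}}{c'(b_j)},\qquad f_jY_{j+1}-1=\frac{c'(b_j)+f_j\hat A_j}{c'(a_{j+1})}.\tag{16}$$

Every inner facility $j$ is adjacent to a gap of length at least $h_j/2$. Applying (15) and (16) to that gap gives $f_jY_j=2+O(\eta+h)$. For $2\le j\le n-2$, multiplying the two identities in (16) now shows $\hat A_j\lesssim(\eta+h)g_j$. If $g_j<h_j/2$, then $a_j>h_j/2$ and so $\hat A_j\asymp\gamma$. Together with the second identity in (16), this yields
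$$g_j\gtrsim\frac{\gamma}{\eta+h},\qquad |b_j-a_{j+1}|\lesssim\gamma+hg_j.\tag{17}$$
After passing to a subsequence, there are two cases.

*Case 1: $\eta=o(h)$.* By (15) and (17), $|b_j-a_{j+1}|\lesssim\gamma+h\sqrt\gamma=o(h^2)$. Choose $j$ with $s_{j-1},s_{j+1}\in I$ and $g_j\gtrsim h$, and let
$$E(z)=F\Big(\frac{z+s_{j+1}}2\Big)-F\Big(\frac{z+s_{j-1}}2\Big).$$
Then $\ell_j=E(s_j)+o(h^2)$, and $E'\gtrsim h$ on $[s_j,s_{j+1}]$.

Move $j$ to $z=s_j+g_j/2$. Its new load is at most $\ell_j$, so its waiting cost is $O(\gamma h)$. Both adjacent gaps now have length $\gtrsim h$. By (1), its client interval reaches both midpoints, up to a shortfall $O(\gamma)$. Its load is therefore at least $E(z)-O(\gamma)>\ell_j$, a contradiction.

*Case 2: $\eta\gtrsim h$.* By (17), $m_j:=g_j/h\asymp1$. Put
$$J=\{j:\beta_j\in I\},\qquad\delta_j=m_j-m_{j-1},\qquad S=\sum_{j\in J}|\delta_j|.$$
Call a sequence *negligible* if its entries are $O(\eta)$ and their absolute values sum over $J$ to $O(1+\eta S)$. Write $\simeq$ for equality up to a negligible sequence. Both $h$ and $\eta\delta_j$ are negligible.

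Let $d_j=(b_j-a_{j+1})/h=O(\eta)$. Then $h_j=\frac h2(m_{j-1}+m_j+d_j-d_{j-1})$, so (15) gives
$$\frac{d_j}\eta=\frac{f_j(m_{j+1}-m_{j-1})}{2m_j}+O\big(h+|d_{j-1}|+|d_j|+|d_{j+1}|\big).$$
Hence $d_j$ is negligible.

Next, $\hat A_j/\gamma$ and $\hat B_j/\gamma$ are $1+O(\eta)$. From $B_j-A_j=Y_j(c'(b_j)-c'(a_j))$ and $A_{j+1}=2g_j/f_j+\hat A_j+O(h^2)$ we get
$$\frac{|\hat B_j-\hat A_j|}{\gamma}\lesssim\eta\,\frac{|b_j-a_j|}h,\qquad\frac{|\hat A_{j+1}-\hat A_j|}\gamma\lesssim h+\eta|\delta_j|+\eta^2\,\frac{|\hat A_j-\hat A_{j-1}|}\gamma.$$
Both sequences are thus negligible, and so is $(\hat B_{j+1}-\hat A_{j-1})/\gamma$. Expanding (16) gives
$$\frac{Y_j-2/f_j}{\eta}\simeq\frac{\hat B_{j+1}}{\gamma m_j}-\frac{m_{j+1}-m_{j-1}}{m_j^2},\qquad\frac{Y_j-2/f_{j-1}}{\eta}\simeq\frac{\hat A_{j-1}}{\gamma m_{j-1}}+\frac{m_j-m_{j-2}}{m_{j-1}^2}.$$
Subtracting, we obtain
$$\frac{m_{j-1}+m_j-m_{j+1}}{m_j^2}-\frac{m_{j-1}+m_j-m_{j-2}}{m_{j-1}^2}\simeq k_j(m_{j-1}+m_j),\qquad k_j=\frac{hf'(\beta_j)}{\eta f_j^2}\asymp\frac h\eta.\tag{18}$$

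We claim that $\max_J|\delta_j|\to0$. Any subsequential limit around indices in $J$ is a two-sided sequence, bounded above and away from zero, which satisfies (18) exactly with a constant $k\ge0$. It suffices to show that all such sequences are constant.

For fixed $k$ and fixed bounds, these sequences form a compact shift-invariant family. Choose a member that maximizes $m_0$. Rescale it to $m_0=1$, which multiplies $k$ by a positive number. With $x=m_{-1}\le1$ and $y=m_1\le1$, the equations at $j=0$ and $j=1$ give
$$k(1+x)\le x-y-(1/x-1),\qquad k(1+y)\ge x-y+(1/y-1).$$
The first implies $x\ge y$. Together they then force $x=y=1$ and $k=0$.

For $k=0$ the family is also invariant under reflection. Choose a member that maximizes $y=m_1/m_0$, and rescale it to $m_0=1$. Then $m_2\ge1$ and $m_{-1}\le y$. The equation at $j=1$ gives
$$\frac1y\ge\frac{1+y-m_2}{y^2}=1+y-m_{-1}\ge1.$$
So $y=1$, which proves the claim.

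Multiplying (18) by $-m_j^2$ now gives
$$\delta_{j-1}+3\delta_j+\delta_{j+1}=-k'_j+e_j,\qquad k'_j\asymp h/\eta,\qquad\sum_J|e_j|=O(1)+o(S).$$
Taking absolute values and summing over $J$ shows $S=O(1/\eta)$. If we sum without absolute values, the left side telescopes to $O(1)$. The right side tends to $-\infty$, because $\sum_Jk'_j\asymp1/\eta$. This is a contradiction. ∎

### 3.5 Quality of the SPE

The *social cost* is the total cost of all clients. As in [8], the *quality* of an equilibrium is its social cost divided by the minimum over all placements and client assignments.

**Theorem 6.** *Under the assumptions of Theorem 4, and if $w$ is convex, the SPE has quality $1+O\big(\log^2(\gamma n)/(\gamma n)\big)$.*

*Proof.* The function $\ell w(\ell)$ is convex, so every solution costs at least $\gamma w(h)\asymp\lambda^2h^2$. In the SPE each facility lies in its own client interval, so the total travel cost is $O(h^2)$. Since $\sum_j(\ell_j-h)=0$, Taylor's theorem and Theorem 4 give
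$$\sum_j\ell_jw(\ell_j)=w(h)+O\Big(\sum_j(\ell_j-h)^2\Big)=w(h)\Big(1+O\Big(\frac{\log^2\lambda}{\lambda^2}\Big)\Big).$$
Adding the two costs and dividing by $\gamma w(h)$ proves the claim. ∎

## 4 Conclusion

For smooth travel costs and positive $C^2$ densities, a congestion weight of order $1/n$ gives Hotelling's model a unique exact equilibrium. For non-uniform densities and large $n$, no positive weight of smaller order does. The equilibrium keeps all facilities apart, so the pairing found in Hotelling's model and in the approximate equilibria of [8] does not persist in exact equilibrium here.

We have not computed the constants in Theorems 4 and 5, and the range between them remains open. For uniform clients and quadratic travel costs, it is also open whether an equilibrium exists for every $n\ge4$ and every weight.

## References

[1] E. Anshelevich, J. Lin, N. Prisament. Hotelling-Downs with facility synergy: The mall effect. arXiv:2606.26055, 2026.

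[2] M. Beckmann, C. B. McGuire, C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

[3] U. Bhaskar, S. Pyne. Nearly tight bounds on approximate equilibria in spatial competition on the line. arXiv:2405.04696, 2024.

[4] A. de Palma, V. Ginsburgh, Y. Y. Papageorgiou, J.-F. Thisse. The principle of minimum differentiation holds under sufficient heterogeneity. *Econometrica* 53, 1985.

[5] C. d'Aspremont, J. J. Gabszewicz, J.-F. Thisse. On Hotelling's "Stability in competition". *Econometrica* 47, 1979.

[6] P. G. Doyle, J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[7] B. C. Eaton, R. G. Lipsey. The principle of minimum differentiation reconsidered. *Review of Economic Studies* 42, 1975.

[8] M. Feldotto, P. Lenzner, L. Molitor, A. Skopalik. From Hotelling to load balancing: Approximation and the principle of minimum differentiation. arXiv:1903.04265, 2019.

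[9] G. Fournier. General distribution of consumers in pure Hotelling games. arXiv:1602.04851, 2016.

[10] G. Fournier, M. Scarsini. Location games on networks: Existence and efficiency of equilibria. *Mathematics of Operations Research* 44, 2019.

[11] H. Hotelling. Stability in competition. *Economic Journal* 39, 1929.

[12] J. Kitagawa, Q. Mérigot, B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *Journal of the European Mathematical Society* 21, 2019.

[13] E. Kohlberg. Equilibrium store locations when consumers minimize travel time plus waiting time. *Economics Letters* 11, 1983.

[14] M. Klimm, P. Warode. Computing all Wardrop equilibria parametrized by the flow demand. *SODA*, 2019.

[15] H. Peters, M. Schröder, D. Vermeulen. Hotelling's location model with negative network externalities. *International Journal of Game Theory* 47, 2018.
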